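# On the Minimum Distortion of Energy Harvesting Source-Channel Coding with a Finite Battery and a Finite Source Buffer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider lossy transmission by an energy harvesting node with compound Poisson energy arrivals that adapts its power and its bandwidth mismatch factor. For this model, Motlagh, Khuzani and Mitran obtained a distortion lower bound and necessary conditions for local optimality. We obtain tight results over all causal policies. Let $L$ be the battery capacity and $Q$ the size of the source buffer, so that $Q=0$ is the constant mismatch scheme and $Q=\infty$ the fully adaptive one. For an ideal battery, smooth rate functions, a positive limiting distortion $D_\infty$, and energy packets with a finite moment of order $3+\alpha$, $0<\alpha<1$, the minimum distortion is
$$D_\infty+\frac{\pi^2\sigma^4}{2}\left(\frac{a}{L^2}+\frac{b}{(L+cQ)^2}\right)+O(L^{-2-\alpha}),$$
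uniformly in $Q\in[0,\infty]$. The constants and an achieving policy are explicit. For non-decreasing Lipschitz leakage profiles of order $L^{-2}$, the corresponding lower bound is tight above an explicit buffer-to-battery ratio and is not tight below it. Finally, for $Q=\infty$ and Shannon-type channel rates, we find the exact global optimum for every $L$, every packet distribution and every continuous non-decreasing leakage rate.

## I. Introduction

A sensor powered by ambient energy must describe a steady source using an irregular supply. It can smooth the supply by storing energy in a battery. It can also let source symbols wait, spending more channel uses on each symbol when energy is scarce and catching up later. The second method needs memory and causes delay.

Both methods were combined in [1], where the transmission power and the mismatch factor depend on the battery charge. Three questions were left unresolved. First, the lower bound in [1] is the same for adaptive and constant mismatch factors and ignores leakage, so it does not measure the value of adaptation. Second, the proposed policies satisfy only necessary conditions, with three constants found by numerical search. Third, the source backlog is balanced only on average, and no finite buffer is guaranteed to hold it.

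### A. Contributions

We add a source buffer of size $Q\in[0,\infty]$ to the model of [1] and optimize over all causal policies. The first three results below concern large batteries, under the moment, smoothness and leakage conditions [A1]–[A3] of Section IV.

- We prove a distortion lower bound that depends on the battery, the buffer and the leakage. It exceeds the infinite-battery distortion by a term of order $L^{-2}$, whereas the bound of [1] exceeds it by an exponentially small term.
- For an ideal battery, we give an explicit policy that meets this bound, including its constant, for every $Q$. The control problem is two-dimensional, but it splits into two one-dimensional problems whose solutions never violate the buffer constraint when run together.
- With leakage of order $L^{-2}$, we find the threshold on $Q/L$ at which this splitting stops being optimal. Below the threshold we prove that the bound is not tight, but we determine the constant only for $Q=0$.
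- For $Q=\infty$, Shannon-type channel rates and continuous non-decreasing leakage, we solve the problem of [1] exactly at every $L$ and for any packet distribution. We also prove that the optimal power increases with the charge, which was observed numerically in [1].

### B. Related Work

Apart from [1], the closest work is that of Castiglione and Matz [2]. For a bit buffer of size $A$ and a battery of size $B$, they bound the excess distortion below by $\Omega(A^{-2})+\Omega(B^{-2})$ and above by $O(A^{-2}\ln^2A)+O(B^{-2}\ln^2B)$. Their model is slotted and has random source and channel states, so it is not contained in ours. In the model of [1], we obtain matching bounds with the exact constant. The inverse-square order for a single buffer goes back to Tse [3], and a utility loss of order $(\ln L)^2/L^2$ for a single battery is achieved in [4]. In [5], fixed fraction policies are shown to be within a constant gap of the minimum Gaussian distortion. Offline minimization under delay and buffer constraints is treated in [6].

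In lossless transmission, Euler–Lagrange equations and a concavity property are derived in [7] for an ideal battery and exponential packets. Our integral equation extends the single-user condition of [7] to leakage and general packets. The power that maximizes rate per unit of drained energy under constant leakage appears in the offline analysis of [8].

Our one-dimensional ingredients are classical. Drift control of a Brownian motion on an interval is solved in [9]. The logarithmic transformation linking quadratic control costs to a principal eigenvalue is found in [10], and the cotangent drift is that of the taboo process [11]. We also use the verification method of average-cost dynamic programming and Sturm's comparison argument. What we add is the splitting of the battery-buffer problem, its threshold, and uniform error bounds for the jump model.

Sections II and III give the model and the problem. Section IV contains the main results, which Sections V and VI specialize and evaluate. Section VII concludes, and the lemmas are proved in the appendices.

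## II. Preliminaries

### A. Communication Model

We use the continuous-time model of [1], in which source and channel coding are separated within each short block. All optimality claims refer to this model.

The channel rate $R_c$ is continuous on $[0,\infty)$, with $R_c(0)=0$, and $R_c'>0$, $R_c''<0$ on $(0,\infty)$. The distortion-rate function $D_s:[0,\infty)\to[0,D_{\max}]$ is continuous, convex and non-increasing.

The transmitter selects a power $p\ge0$ and a mismatch factor $\kappa$, the number of channel uses per source symbol. We work with $q:=1/\kappa\ge0$. Distortion accrues at the rate
$$D^\dagger(p,q):=q\,D_s\big(R_c(p)/q\big),\qquad D^\dagger(p,0):=0. \tag{1}$$
This function is jointly convex (cf. [1, Lemma 1]). Indeed, it is the supremum of $Aq-\nu R_c(p)$ over the affine minorants $A-\nu R$ of $D_s$ with $\nu\ge0$.

### B. Storage Model

Energy packets arrive at the times of a Poisson process of rate $\delta$. Their sizes are independent copies of a random variable $E>0$ with tail $B(z):=\mathbb P[E>z]$. An arrival moves the charge $Z\in[0,L]$ to $\min\{Z+E,L\}$. Between arrivals,
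$$\dot Z=-p-\ell(Z),$$
where the leakage rate $\ell$ is bounded and non-negative, and $\ell(0)=0$. We require $p=0$ whenever $Z=0$.

### C. Source Buffer Model

Source symbols are produced at unit rate and served at rate $q$, so the backlog satisfies $\dot X=1-q$. For $Q<\infty$ we require $X(t)\in[0,Q]$ at all times. Under first-in first-out service, no symbol then waits longer than $Q$.

## III. Problem Formulation

For a process $g$, write $\langle g\rangle_T:=T^{-1}\mathbb E\int_0^Tg(t)\,dt$. A policy is any causal, possibly randomized, locally integrable pair $(p(t),q(t))$ that obeys the above constraints. For $Q=\infty$ we drop $X$ and require only $\langle q\rangle_T\to1$, the average constraint of [1]. For finite $Q$ this limit holds automatically. We study
$$D^\star(L,Q):=\inf\ \limsup_{T\to\infty}\ \langle D^\dagger(p,q)\rangle_T. \tag{2}$$
All results hold for every initial distribution. The adaptive schemes of [1] are policies for $Q=\infty$, and its constant mismatch schemes are policies for $Q=0$.

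Let $h(z,x)$ be continuously differentiable on the state space, and a function of $z$ alone if $Q=\infty$. Define
$$\mathcal Ah:=-(p+\ell(z))h_z+(1-q)h_x+\delta\,\mathbb E\big[h(\min\{z+E,L\},x)-h(z,x)\big].$$
Up to its initial value, $h(Z(t),X(t))-\int_0^t\mathcal Ah$ is a compensated sum of bounded jumps, hence a martingale. Since $h$ is bounded, every policy satisfies
$$\langle\mathcal Ah\rangle_T\to0. \tag{3}$$

## IV. Main Results

Put $\mu:=\delta\,\mathbb E[E]$, $\sigma^2:=\delta\,\mathbb E[E^2]$, $\bar R:=R_c(\mu)$ and $D_\infty:=D_s(\bar R)$. Except in Section IV-E, we assume the following.

- **[A1]** $\mathbb E[E^{3+\alpha}]<\infty$ for some $\alpha\in(0,1)$.
- **[A2]** $R_c$ and $D_s$ are three times continuously differentiable near $\mu$ and $\bar R$ respectively, and $D_s'(\bar R)<0<D_s''(\bar R)$.
- **[A3]** $\ell(z)=L^{-2}V(z/L)$ for $z>0$, where $V$ is a fixed non-negative, non-decreasing Lipschitz function on $[0,1]$.

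An ideal battery has $V=0$. The scaling in [A3] is the one at which leakage and finite capacity cause losses of the same order. Define the positive constants
$$a:=D_s'(\bar R)R_c''(\mu),\quad b:=D_s''(\bar R)R_c'(\mu)^2,\quad c:=\frac{\bar R}{R_c'(\mu)},\quad\gamma:=-D_s'(\bar R)R_c'(\mu).$$
Let $\Lambda$ be the smallest eigenvalue of
$$-\tfrac12a\sigma^4\varphi''+\gamma V\varphi=\Lambda\varphi,\qquad\varphi(0)=\varphi(1)=0. \tag{4}$$
We take its eigenfunction positive on $(0,1)$ with $\int_0^1\varphi^2=1$. Then $\varphi'(0)>0>\varphi'(1)$. Set
$$G:=\frac{\Lambda}{L^2}+\frac{b\pi^2\sigma^4}{2(L+cQ)^2},\qquad\theta_0:=\pi\sigma^2\sqrt{\frac{a}{2(\Lambda-\gamma V(1))}}-1, \tag{5}$$
with $\theta_0:=\infty$ if $\Lambda\le\gamma V(1)$.

**Theorem 1.** *Under [A1]–[A3], there are constants $C$, $s$ and $L_0$, independent of $L$ and $Q$, with the following properties.*

*(i) For all $L\ge L_0$ and $Q\in[0,\infty]$,*
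$$D^\star(L,Q)\ge D_\infty+G-CL^{-2-\alpha}.$$

*(ii) If $L\ge L_0$, and either $Q=\infty$ or $cQ\ge\theta_0(L+2s)$, then the policy (15) is feasible and its distortion is at most $D_\infty+G+CL^{-2-\alpha}$.*

*(iii) If $L\to\infty$ and $cQ/L\to\theta<\theta_0$, then $\liminf L^2\big(D^\star(L,Q)-D_\infty-G\big)>0$.*

For an ideal battery, $\Lambda=a\pi^2\sigma^4/2$ and $\theta_0=0$. Hence, uniformly in $Q\in[0,\infty]$,
$$D^\star(L,Q)=D_\infty+\frac{\pi^2\sigma^4}{2}\left(\frac a{L^2}+\frac b{(L+cQ)^2}\right)+O(L^{-2-\alpha}). \tag{6}$$

### A. Distortion Lower Bound

*1) A virtual battery:* We count each unit of free buffer space as $c$ units of energy, and define
$$y:=z+c(Q-x),\qquad u:=p-\mu,\qquad w:=u-c(q-1).$$
From now on, functions of the state are written in the coordinates $(z,y)$. The virtual charge $Y$ lies in $[0,L+cQ]$ and has the same jumps as $Z$. Between arrivals,
$$\dot Z=-(\mu+u+\ell),\qquad\dot Y=-(\mu+w+\ell). \tag{7}$$
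The buffer constraint becomes $Z\le Y\le Z+cQ$.

These coordinates diagonalize the cost. Subtract the tangent plane of $D^\dagger$ at $(\mu,1)$ to get
$$\Phi(u,w):=D^\dagger(p,q)-D_\infty+\gamma u-\big(D_\infty-\bar RD_s'(\bar R)\big)(q-1).$$

**Lemma 1.** *Near the origin, $\Phi=\frac12(au^2+bw^2)+O(|u|^3+|w|^3)$. For all sufficiently small $g=(g_1,g_2)$ and all $p,q\ge0$,*
$$\Phi-ug_1-wg_2\ge-\frac{g_1^2}{2a}-\frac{g_2^2}{2b}-C|g|^3.$$

*Proof.* See Appendix A.

Let $\omega(z):=\delta\,\mathbb E[(E-L+z)^+]$ be the overflow rate, and put $\Psi:=\Phi+\gamma\ell+\gamma\omega$. Taking $h=z$ in (3) gives $\langle u+\ell+\omega\rangle_T\to0$. Since also $\langle q\rangle_T\to1$, every policy and every $h$ as in (3) satisfy
$$\langle D^\dagger\rangle_T-D_\infty-\langle\Psi+\mathcal Ah\rangle_T\to0. \tag{8}$$
It therefore suffices to bound $\Psi+\mathcal Ah$ for a suitable $h$.

*2) Test functions:* Let $s$ be a large number and let $L\ge s^2$. Until $s$ is fixed, the constants $C$ and those in $O(\cdot)$ do not depend on $s$, $L$ or $Q$. Put
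$$n:=L+2s,\quad n_Q:=n+cQ,\quad\xi:=\frac{z+s}{n},\quad\rho:=\min\{z+s,\,L+s-z\}.$$
For $z\in[0,L]$ we have $s\le\rho\le n/2$. With $\psi(y):=\sin(\pi(y+s)/n_Q)$, define
$$H:=-\sigma^2\big(a\ln\varphi(\xi)+b\ln\psi(y)\big),$$
$$U(z):=-\frac{\sigma^2\varphi'(\xi)}{n\,\varphi(\xi)},\qquad W(y):=-\frac{\pi\sigma^2}{n_Q}\cot\frac{\pi(y+s)}{n_Q}. \tag{9}$$
For $Q=\infty$ we set $\psi=1$ and $W=0$, and no test function depends on $y$. We have $H_z=aU$ and $H_y=bW$. Differentiating (9) and using (4),
$$\frac{a\sigma^2}2U'=\frac a2U^2+\frac{\Lambda-\gamma V(\xi)}{n^2},\qquad\frac{b\sigma^2}2W'=\frac b2W^2+\frac{b\pi^2\sigma^4}{2n_Q^2}. \tag{10}$$
Write $\partial:=\partial_z+\partial_y$. Adding the two equations and using [A3] gives, for $z\in[0,L]$,
$$\frac{\sigma^2}2\partial^2H=\frac{aU^2+bW^2}2+G-\gamma\ell+O(sL^{-3}+\rho^{-3}). \tag{11}$$
The term $\rho^{-3}$ accounts for $z=0$, where $\ell$ vanishes and $V(0)L^{-2}\le Cs^{-3}$.

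Call a continuously differentiable $h$ *regular* if, on $\{-s<z<L+s,\ z\le y\le z+cQ\}$, the function $\partial^2h$ is locally Lipschitz and
$$|h_z|+|h_y|\le C\rho^{-1},\qquad|\partial^2h|\le C\rho^{-2},\qquad|\partial^3h|\le C\rho^{-3}.$$
The last bound is required almost everywhere on each line in the direction $(1,1)$.

The ratio $n\varphi(\xi)/\rho$ lies between two positive constants, so $|U|\le C/\rho$. Both $y+s$ and $n_Q-y-s$ are at least $\rho$, so $|W|\le C/\rho$. By (10) and its derivative, $H$ is regular.

**Lemma 2.** *For regular $h$, at every state,*
$$\mathcal Ah=-uh_z-wh_y+\frac{\sigma^2}2\partial^2h+r,\qquad|r|\le Cs^{\alpha-1}\rho^{-2-\alpha}+\frac{C\omega}{s}.$$
*If $h$ depends only on $z$ and is non-decreasing on $[L,L+s)$, then $r\le Cs^{\alpha-1}\rho^{-2-\alpha}$.*

To absorb this remainder we use a second function. Let
$$\mathcal Lh:=-Uh_z-Wh_y+\frac{\sigma^2}2\partial^2h,\qquad F(z):=(n\varphi(\xi))^{-\alpha}.$$

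**Lemma 3.** *$F$ is regular, $|F'|\le C\rho^{-1-\alpha}$, and for some constant $\eta>0$,*
$$\mathcal LF\le-\eta\rho^{-2-\alpha}+CL^{-2-\alpha}. \tag{12}$$
*For large $s$, we have $F'(0)\le0$, and $F$ is non-decreasing on $[L,L+s)$.*

*Proof of Lemmas 2 and 3.* See Appendix B.

*3) Proof of Theorem 1(i):* Let $P$ be regular and $h=H+P$. Apply Lemma 2, and then Lemma 1 with $g=(aU+P_z,\,bW+P_y)$. This is allowed for large $s$, because $|g|\le C/\rho$. Since $\rho^{-3}\le s^{\alpha-1}\rho^{-2-\alpha}$,
$$\Psi+\mathcal Ah\ge\gamma\ell+\Big(\gamma-\frac Cs\Big)\omega-\frac{(aU+P_z)^2}{2a}-\frac{(bW+P_y)^2}{2b}+\frac{\sigma^2}2\partial^2h-Cs^{\alpha-1}\rho^{-2-\alpha}.$$
For large $s$ the overflow term is non-negative. Expanding the squares and using (11), we obtain, at every state and for every action,
$$\Psi+\mathcal A(H+P)\ge G+\mathcal LP-\frac{P_z^2}{2a}-\frac{P_y^2}{2b}-Cs^{\alpha-1}\rho^{-2-\alpha}-CsL^{-3}. \tag{13}$$
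Take $P=-F$. By Lemma 3, the right side is at least
$$G+\big(\eta-Cs^{-\alpha}-Cs^{\alpha-1}\big)\rho^{-2-\alpha}-CL^{-2-\alpha}-CsL^{-3}. \tag{14}$$
Fix $s$ so that the bracket is positive. Then (8) proves (i). ∎

### B. Achievable Resource Allocation Scheme

The lower bound treats $Z$ and $Y$ as if they could be controlled separately. We now do exactly this, by choosing $u=U(Z)$ and $w=W(Y)$:
$$(p,q)=\begin{cases}\Big(\mu+U(Z),\ 1+\dfrac{U(Z)-W(Y)}{c}\Big),&Z>0,\\[4pt](0,1),&Z=0.\end{cases} \tag{15}$$
For large $s$, we have $p\ge\mu/2$ when $Z>0$, and always $|q-1|\le1/2$. The rule contains no explicit protection of the buffer. The next lemma shows that none is needed.

**Lemma 4.** *If $Q<\infty$ and $cQ\ge\theta_0n$, then*
$$W(z)\le U(z)\le W(z+cQ),\qquad0\le z\le L.$$

*Proof.* See Appendix C.

*Proof of Theorem 1(ii).* Under (15), the charge evolves independently of $X$. It decreases between arrivals, and waits at zero if it gets there.

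Let $Q<\infty$. The backlog is constant while $Z=0$, and otherwise
$$c\dot X=W\big(Z+c(Q-X)\big)-U(Z).$$
The right side is Lipschitz in $X$. By Lemma 4 it is non-negative at $X=0$ and non-positive at $X=Q$. Hence the solution stays in $[0,Q]$.

For $Q=\infty$, feasibility means $\langle q\rangle_T\to1$. Overflow, leakage and empty periods can bias this average slightly, so in this case we complete the definition (15) by a normalization. The charge has an invariant law, towards which its time averages converge (see the last paragraph of this proof). Let $\bar q$ be the mean of the displayed $q$ under this law. **For $Q=\infty$, policy (15) uses $q/\bar q$.** We first analyze the displayed rule and then account for this factor.

Lemmas 2 and 3 give
$$\mathcal AF\le\mathcal LF+Cs^{\alpha-1}\rho^{-2-\alpha}.$$
This also holds at $z=0$, where $u=-\mu$, because $(\mu+U(0))F'(0)\le0$. Fix $s$ large enough that also $Cs^{\alpha-1}\le\eta/2$. Constants may now depend on $s$. By (3) and (12),
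$$\limsup_{T\to\infty}\langle\rho^{-2-\alpha}\rangle_T\le CL^{-2-\alpha}. \tag{16}$$

By [A1], $\omega\le C(1+L-z)^{-2-\alpha}\le C\rho^{-2-\alpha}$. For $z>0$, Lemmas 1 and 2 and (11) therefore give
$$\Psi+\mathcal AH=\gamma\ell-\frac{aU^2+bW^2}2+\frac{\sigma^2}2\partial^2H+O(\rho^{-2-\alpha})\le G+C\rho^{-2-\alpha}.$$
The final bound also holds at $z=0$, where the left side is bounded and $\rho=s$. Thus
$$\limsup_{T\to\infty}\langle\Psi\rangle_T\le G+CL^{-2-\alpha}. \tag{17}$$
For $Q<\infty$, (8) completes the proof.

For $Q=\infty$, the displayed rule satisfies $c(q-1)=u+\mu\mathbf 1_{\{Z=0\}}$. Since $\langle u+\ell+\omega\rangle_T\to0$, (16) and [A3] give $\bar q-1=O(L^{-2})$. Dividing $q$ by $\bar q$ leaves $Z$ and $u$ unchanged. For $z>0$ it changes $w$ from $0$ to $O(L^{-2})$, so by Lemma 1 it changes $\Phi$ by $O(L^{-4}+\rho^{-3})$. At $z=0$ it changes $\Phi$ by a bounded amount. By (16), the bound (17) remains valid, and (8) applies to the normalized policy.

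It remains to justify the convergence of time averages. The power is bounded, so with positive probability a unit time interval contains an arrival that fills the battery simultaneously for all initial charges. A sufficiently large burst of packets does this. Copies of $Z$ driven by the same arrivals coincide from then on. This gives a Doeblin condition, and hence a unique invariant law and convergence to it in total variation. ∎

**Remark 1.** The power in (15) does not depend on the buffer. For an ideal battery and $z>0$, it is
$$p(z)=\mu-\frac{\pi\sigma^2}{L+2s}\cot\frac{\pi(z+s)}{L+2s}.$$

### C. Buffers Below the Threshold

When $\theta<\theta_0$, the two separately optimal controls would drive the backlog out of $[0,Q]$. The next lemma turns this fact into a stronger lower bound.

**Lemma 5.** *Let $cQ/L\to\theta<\theta_0$. For large $L$ there is a regular function $S$ with $|S_z|+|S_y|\le C/n$ and $\mathcal LS\ge\bar\chi/n^2$. The constants $C$ and $\bar\chi>0$ may depend on $\theta$, but not on $s$ or $L$.*

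*Proof.* See Appendix C.

*Proof of Theorem 1(iii).* Use $P=-F+\epsilon S$ in (13), with $0<\epsilon\le1$. Then $P_z^2+P_y^2\le2F'^2+C\epsilon^2/n^2$. Choosing $s$ as in (14), we find
$$D^\star(L,Q)\ge D_\infty+G+\frac{\epsilon\bar\chi-C\epsilon^2}{n^2}-CL^{-2-\alpha}.$$
A small fixed $\epsilon$ proves the claim. ∎

### D. A Constant Bandwidth Mismatch Factor

If $Q=0$, then $q=1$ and $w=u$, so $\Phi=\frac12(a+b)u^2+O(|u|^3)$. Apply the proof of (i) and the derivation of (17) with $q=1$, with $a+b$ in place of $a$, and with all terms in $y$ and $w$ deleted. Feasibility is automatic. Therefore, under [A1]–[A3],
$$D^\star(L,0)=D_\infty+\tilde\Lambda L^{-2}+O(L^{-2-\alpha}), \tag{18}$$
where $\tilde\Lambda$ is the smallest eigenvalue of (4) with $a$ replaced by $a+b$.

### E. The Global Optimum with an Unlimited Buffer

We now fix any $L<\infty$ and any packet distribution, and drop [A1]–[A3]. We assume instead:

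- **[B1]** The rate is of Shannon type: $R_c'(0^+)<\infty$, $R_c(\infty)=\infty$ and $R_c'(\infty)=0$.
- **[B2]** $\ell$ is continuous and non-decreasing on $(0,L]$.

For a continuous $p^\star:(0,L]\to(0,\infty)$, put $m:=R_c'(p^\star)$ and $I(z):=\delta\int_z^LB(v-z)m(v)\,dv$. Consider the equation
$$R_c(p^\star(z))-\big(p^\star(z)+\ell(z)\big)m(z)=I(0)-I(z),\qquad0<z\le L. \tag{19}$$
It contains no free constants and does not involve the source.

**Lemma 6.** *Equation (19) has a solution. Every solution is strictly increasing, and two solutions with the same $I(0)$ coincide. The limit $p^\star(0^+)$ is zero if $\ell(0^+)=0$, and otherwise maximizes $R_c(p)/(p+\ell(0^+))$.*

*Proof.* See Appendix D.

**Theorem 2.** *Under [B1] and [B2], equation (19) has exactly one solution. With $R^\star:=I(0)$,*
$$D^\star(L,\infty)=D_s(R^\star).$$
*The optimum is attained by $p=p^\star(Z)$ and $q=q^\star(Z):=R_c(p^\star(Z))/R^\star$, where $p^\star(0):=0$. On $(0,L]$, this power is strictly increasing and this mismatch factor is strictly decreasing.*

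*Proof.* Take a solution of (19). Since $m$ is bounded and monotone, $h(z):=\int_0^zm$ is continuously differentiable on $[0,L]$. It satisfies $\mathcal Ah=-(p+\ell)m+I$.

For $z>0$, the function $R_c(p)-pm(z)$ is maximized at $p^\star(z)$. Thus (19) gives
$$R_c(p)+\mathcal Ah\le R^\star,$$
with equality at $p=p^\star(z)$. At $z=0$ both sides equal $I(0)$. The rule $p^\star$ defines a unique trajectory, since its drain rate is continuous and positive on $(0,L]$. By (3), $R^\star$ is the largest long-term average of $R_c(p)$ over all policies, and $p^\star$ attains it. All solutions therefore share $I(0)$, and Lemma 6 gives uniqueness.

Let $-\nu\le0$ be a subgradient of $D_s$ at $R^\star>0$. Then
$$D^\dagger(p,q)\ge qD_s(R^\star)-\nu\big(R_c(p)-qR^\star\big).$$
Averaging shows that no policy has distortion below $D_s(R^\star)$. The stated policy has $\langle q\rangle_T\to1$ and $D^\dagger=qD_s(R^\star)$, so it attains this value. ∎

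**Remark 2.** The optimal policy serves no source symbols while the battery is empty, whereas [1] takes $\kappa(0)$ finite. The infimum is the same. By convexity, replacing $q^\star$ by $(1-\epsilon)q^\star+\epsilon$ costs at most $\epsilon D_{\max}$. Theorem 2 thus identifies the constant distortion level whose existence was shown in [1, Lemma 2].

## V. Gaussian Source and Channel

Let $D_s(R)=\sigma_S^2e^{-2R}$ and $R_c(p)=\frac12\ln(1+p/N)$. Then
$$D_\infty=\frac{\sigma_S^2N}{N+\mu},\qquad a=b=\frac{D_\infty}{(N+\mu)^2},\qquad c=(N+\mu)\ln\Big(1+\frac\mu N\Big).$$
For an ideal battery and packets satisfying [A1], (6) becomes
$$D^\star(L,Q)=D_\infty\left[1+\frac{\pi^2\sigma^4}{2(N+\mu)^2}\Big(\frac1{L^2}+\frac1{(L+cQ)^2}\Big)\right]+O(L^{-2-\alpha}). \tag{20}$$

To leading order, full adaptation of the mismatch factor halves the excess distortion at every signal-to-noise ratio. It is therefore worth a factor $\sqrt2$ in battery capacity. A buffer with $cQ=L$ obtains three quarters of the reduction in distortion, while a buffer of size $o(L)$ obtains a vanishing fraction.

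For exponential packets with $B(z)=e^{-\lambda z}$, the lower bound of [1] is $D^\dagger(\mu(1-e^{-\lambda L}),1)=D_\infty+O(e^{-\lambda L})$. It captures neither of the two correction terms in (20).

## VI. Numerical Results

We evaluate the closed forms at the parameters used in [1], namely exponential packets and $\delta=\lambda=N=1$. Then $\mu=1$, $\sigma^2=2$ and $c=2\ln2$. The table lists $\lim L^2(D^\star-D_\infty)$ for an ideal battery, computed from (6).

| Source | $D_\infty$ | $Q=0$ | $cQ=L$ | $cQ=3L$ | $Q=\infty$ |
|---|---|---|---|---|---|
| Standard Gaussian | 0.500 | 4.93 | 3.08 | 2.62 | 2.47 |
| Bernoulli$(1/2)$ | 0.110 | 2.56 | 1.53 | 1.27 | 1.18 |

For the constant leakage $\ell=1$ considered in [1], Lemma 6 gives $p^\star(0^+)=e-1\approx1.72$. The initial condition $p(0^+)=0.001$ used there is close to the optimal one only when $\ell(0^+)$ is very small.

## VII. Conclusion

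Under moment and smoothness conditions, we determined the leading distortion penalty of a large ideal battery for every source buffer size. The penalty is the sum of one term for the physical battery and one for a virtual battery enlarged by the free buffer space. With leakage of order $L^{-2}$, this description holds above an explicit threshold and fails below it. For an unlimited buffer, a single integral equation gives the global optimum at every capacity, under [B1] and [B2].

The leading constant for a leaky battery with $0<\theta<\theta_0$ remains open, as does the extension to slow fading.

## Appendix A

*Proof of Lemma 1.* Put $\Delta:=R_c(p)-q\bar R$. By the definitions of $c$ and $w$,
$$\Delta=R_c'(\mu)w+\tfrac12R_c''(\mu)u^2+O(|u|^3).$$
Expanding $D_s$ at $\bar R$ gives
$$D^\dagger=qD_\infty+D_s'(\bar R)\Delta+\frac{D_s''(\bar R)\Delta^2}{2q}+O(|\Delta|^3).$$
Substituting for $\Delta$ proves the first claim.

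Write $v=(u,w)$. There are $\eta_0,r_0>0$ such that the expansion holds and $\Phi\ge\eta_0|v|^2$ for $|v|\le r_0$. By convexity, $\Phi\ge\eta_0r_0|v|$ for all other feasible $v$. Let $|g|\le\eta_0r_0$. If $|v|>|g|/\eta_0$, then $\Phi-g\cdot v\ge0$. Otherwise the remainder in the expansion is $O(|g|^3)$, and minimizing the quadratic part proves the second claim. ∎

## Appendix B

*Proof of Lemma 2.* Put $g(t):=h(z+t,y+t)$ and $J:=\min\{E,L-z\}$. By (7),
$$r=-\ell g'(0)+\delta\,\mathbb E\big[g(J)-g(0)-Eg'(0)-\tfrac12E^2g''(0)\big].$$
The first term is $O(L^{-2}\rho^{-1})=O(\rho^{-3})$.

On $\{E\le\rho/2\}$, we have $\rho(z+t)\ge\rho/2\ge s/2$ for $0\le t\le E$. With $g(E)$ in place of $g(J)$, the bracket is at most $CE^3\rho^{-3}$ in absolute value, by Taylor's formula. Moreover, $|g(J)-g(E)|\le C(E-J)/s$, which contributes at most $C\omega/s$. Under the monotonicity hypothesis, $g(J)\le g(E)$, so this contribution is non-positive.

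On $\{E>\rho/2\}$, we use $|g(J)-g(0)|\le CE/s$. By [A1], this event contributes at most
$$C\,\mathbb E\big[E/s+E^2/\rho^2;\ E>\rho/2\big]\le Cs^{-1}\rho^{-2-\alpha}.$$
Since $\rho^{-3}\le s^{\alpha-1}\rho^{-2-\alpha}$, the lemma follows. ∎

*Proof of Lemma 3.* The ratio $F/\rho^{-\alpha}$ lies between two positive constants, and $F'=\alpha FU/\sigma^2$. Together with the bounds on $U$, $U'$ and $U''$, this gives $|F^{(j)}|\le C\rho^{-j-\alpha}$ for $j=1,2,3$. These imply the regularity bounds wherever $\rho\ge1$. The proofs of Lemma 2 and of (13) use those bounds only where $\rho\ge s/2$, and regularity of $F$, and of sums involving $F$, is meant on that set.

The sign of $F'$ is that of $-\varphi'(\xi)$. Since $s/n\le1/s$ and $\varphi'(0)>0>\varphi'(1)$, the monotonicity claims follow.

By (10),
$$\mathcal LF=-\frac{\alpha(1-\alpha)}{2\sigma^2}FU^2+O(Fn^{-2}).$$
For a small fixed $\epsilon_0$, the product $\rho|U|$ is bounded away from zero on $\{\rho\le\epsilon_0n\}$. After decreasing $\epsilon_0$, the first term dominates there, so $\mathcal LF\le-\eta\rho^{-2-\alpha}$. On $\{\rho>\epsilon_0n\}$, both $\mathcal LF$ and $\rho^{-2-\alpha}$ are $O(n^{-2-\alpha})$. This proves (12). ∎

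## Appendix C

*Proof of Lemma 4.* Let $f(z):=\varphi(\xi)$. Then $f''=-kf$, where
$$k(z):=\frac{2(\Lambda-\gamma V(\xi))}{a\sigma^4n^2}.$$
For $t\in\{0,cQ\}$, put $\Omega_t(z):=f(z)\psi'(z+t)-f'(z)\psi(z+t)$. On $(-s,L+s)$,
$$U(z)-W(z+t)=\frac{\sigma^2\Omega_t(z)}{f(z)\psi(z+t)},\qquad\Omega_t'(z)=\Big(k(z)-\frac{\pi^2}{n_Q^2}\Big)f(z)\psi(z+t). \tag{21}$$
Since $V$ is non-decreasing and $n_Q\ge(1+\theta_0)n$, (5) gives $k\ge\pi^2/n_Q^2$. Both $\Omega_0$ and $\Omega_{cQ}$ are therefore non-decreasing. As $\Omega_0(-s)=0$ and $\Omega_{cQ}(L+s)=0$, we get $\Omega_0\ge0\ge\Omega_{cQ}$. ∎

*Proof of Lemma 5.* Put $\theta_n:=cQ/n$ and $\zeta:=(y-z)/n\in[0,\theta_n]$. Then $\theta_n\to\theta$ and $\partial\zeta=0$. The quantity $n(U(z)-W(z+cQ))$ is a continuous function of $(\xi,\theta_n)$ alone.

Suppose first that $\theta_n=\theta$. As $\theta<\theta_0$, we have $k<\pi^2/n_Q^2$ for $\xi$ near $1$. By (21) and $\Omega_{cQ}(L+s)=0$, the above quantity is positive there. By continuity, and because $W$ is increasing, there are $0<\xi_1<\xi_2<1$ and $\eta_1>0$ such that, for large $L$,
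$$n\big(U(z)-W(y)\big)\ge\eta_1,\qquad\xi\in[\xi_1,\xi_2],\quad z\le y\le z+cQ.$$

Let $\chi(\xi):=((\xi-\xi_1)(\xi_2-\xi))^4$ on $[\xi_1,\xi_2]$, and zero elsewhere. On functions of $\xi$, the operator $n^2\mathcal L$ acts as
$$\mathcal L_0g:=\tfrac12\sigma^2\varphi^{-2}(\varphi^2g')'.$$
Near $\xi_1$ and $\xi_2$, the term in $\chi''$ dominates, so $\mathcal L_0\chi\ge0$. On the rest of the interval, $\chi$ is bounded away from zero. Hence $\mathcal L_0\chi\ge-K_1\chi$ for some $K_1\ge0$.

Let $\bar\chi:=\int_0^1\chi\varphi^2>0$, and choose $S_0$ with
$$S_0'(\xi)=\frac{2}{\sigma^2\varphi(\xi)^2}\int_0^\xi(\bar\chi-\chi)\varphi^2.$$
Then $\mathcal L_0S_0=\bar\chi-\chi$. The integral vanishes at both endpoints, so it is $O(d^3)$, where $d:=\min\{\xi,1-\xi\}$. Thus $S_0'=O(d)$. The differential equation then gives $S_0''=O(1)$ and $S_0'''=O(1/d)$.

Set $K:=(K_1+1)/\eta_1$ and $S:=e^{K\zeta}\chi(\xi)+S_0(\xi)$. These bounds show that $S$ is regular and that its gradient is $O(1/n)$. Finally,
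$$n^2\mathcal LS=e^{K\zeta}\big(Kn(U-W)\chi+\mathcal L_0\chi\big)+\bar\chi-\chi\ge\bar\chi.\qquad∎$$

## Appendix D

*Proof of Lemma 6.* For $l,\tau\ge0$, define
$$M(l,\tau):=\sup_{p>0}\frac{R_c(p)-\tau}{p+l}\in(0,R_c'(0^+)].$$
By [B1], for $(l,\tau)\ne(0,0)$ the supremum is attained at a unique $p>0$. This $p$ is characterized by $R_c(p)-(p+l)R_c'(p)=\tau$, and $M=R_c'(p)$.

Consequently, $M$ is non-increasing in $l$ and strictly decreasing in $\tau$. It is Lipschitz in $\tau$ on $\{\tau\ge\tau_0\}$ for each $\tau_0>0$, because the maximizer exceeds $R_c^{-1}(\tau_0)$. It is also continuous. Away from the origin, the supremum can locally be restricted to a compact set. At the origin, $M$ is lower semicontinuous and takes its largest value.

Extend $M$ to $\tau<0$ by $M(l,0)+\arctan(-\tau)$. In this appendix, $\ell$ is extended to $z=0$ by continuity.

*1) A fixed point.* Let $\mathcal K$ be the set of $m\in C[0,L]$ with $0\le m\le R_c'(0^+)+\pi/2$. For $m\in\mathcal K$, define $I$ as in Section IV-E, and put $\tau:=I(0)-I$. With $h(z)=\int_0^zm$,
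$$I(z)=\delta\,\mathbb E\big[h(\min\{z+E,L\})-h(z)\big]. \tag{22}$$
Hence the functions $\tau$ are uniformly bounded and uniformly Lipschitz. The map $m\mapsto M(\ell(\cdot),\tau(\cdot))$ sends $\mathcal K$ continuously into an equicontinuous subset of $\mathcal K$. By Schauder's theorem it has a fixed point, which is positive.

*2) Monotonicity.* The fixed point has the property
$$0<z<v\ \text{ and }\ \tau(v)>\tau(z)\quad\Longrightarrow\quad m(v)<m(z). \tag{23}$$
So does any solution of (19). For such a solution, $\tau(z)=\max_p[R_c(p)-(p+\ell(z))m(z)]$, and this expression is non-increasing in both $m(z)$ and $\ell(z)$.

In either case, fix $z_1\in[0,L)$, and let $z_0$ be the largest minimizer of $\tau$ on $[z_1,L]$. Suppose $z_0>z_1$. Then the left derivative of $\tau$ at $z_0$ is non-positive. By (22), however, it equals
$$\delta\Big(m(z_0)-\mathbb E\big[m(z_0+E);\ z_0+E\le L\big]\Big),$$
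which is positive by (23) and $m(z_0)>0$. Therefore $z_0=z_1$, and $\tau$ is strictly increasing.

Since $\tau(0)=0$, we have $\tau>0$ on $(0,L]$. By (23), $m$ is strictly decreasing. For the fixed point, $p^\star:=(R_c')^{-1}(m)$ thus solves (19). Conversely, every solution is strictly increasing and satisfies $m=M(\ell,\tau)$. Letting $z\downarrow0$ gives $R_c'(p^\star(0^+))=M(\ell(0^+),0)$, which proves the claim about $p^\star(0^+)$.

*3) Uniqueness.* Let $m_1$ and $m_2$ come from two solutions with the same $I(0)$. On $[z_1,L]$ with $z_1>0$, both functions $\tau$ are bounded away from zero. The Lipschitz property of $M$ gives
$$|m_1(z)-m_2(z)|\le C\int_z^L|m_1-m_2|.$$
By Gronwall's inequality, $m_1=m_2$ on $[z_1,L]$, and $z_1$ is arbitrary. ∎

## References

[1] M. Shahrbaf Motlagh, M. Badiei Khuzani and P. Mitran, "On lossy joint source-channel coding in energy harvesting communication systems," arXiv:1508.04526, 2015.

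[2] P. Castiglione and G. Matz, "Energy-neutral source-channel coding with battery and memory size constraints," arXiv:1309.0239, 2013.

[3] D. N. C. Tse, "Variable-rate lossy compression and its effects on communication networks," Ph.D. thesis, MIT, 1994.

[4] R. Srivastava and C. E. Koksal, "Basic performance limits and tradeoffs in energy harvesting sensor nodes with finite data and energy storage," arXiv:1009.0569, 2010.

[5] A. Arafa and S. Ulukus, "Near optimal online distortion minimization for energy harvesting nodes," arXiv:1705.10305, 2017.

[6] O. Orhan, D. Gündüz and E. Erkip, "Source-channel coding under energy, delay and buffer constraints," *IEEE Trans. Wireless Commun.*, vol. 14, no. 7, pp. 3836–3849, 2015.

[7] M. Badiei Khuzani and P. Mitran, "On online energy harvesting in multiple access communication systems," arXiv:1301.1027, 2013.

[8] B. Devillers and D. Gündüz, "A general framework for the optimization of energy harvesting communication systems with battery imperfections," arXiv:1109.5490, 2011.

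[9] B. Ata, J. M. Harrison and L. A. Shepp, "Drift rate control of a Brownian processing system," *Ann. Appl. Probab.*, vol. 15, pp. 1145–1160, 2005.

[10] C. J. Holland, "A new energy characterization of the smallest eigenvalue of the Schrödinger equation," *Comm. Pure Appl. Math.*, vol. 30, 1977.

[11] F. B. Knight, "Brownian local times and taboo processes," *Trans. Amer. Math. Soc.*, vol. 143, 1969.
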